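\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\lap}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Iterated spline interpolation on embedded graphs:\\
convergence and smoothness for arbitrary insertion orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the repeated use of the one-point graph splines of Fuselier, Ward, and Zhao along the edges of a finite graph, with each computed value kept as data. For the standard Laplacian, we prove that the iterates converge in the Lipschitz norm for every choice and ordering of the inserted points. On graphs of maximum degree at most three, the whole process magnifies the Lipschitz constant by at most an absolute factor. On stars, the worst factor is exponential in the degree. The limit can have corners only at original or inserted vertices, and a series test determines exactly which of these can carry a corner when data may be prescribed at any stage. The iterated random walk spline always converges in $H^1$, but its limit need not be Lipschitz, even on a path.
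\end{abstract}

{\small\textbf{\textit{MSC---}} 05C90, 41A05, 41A15, 65D07, 65D17}

\section{Introduction}

Variational splines fill in missing values on a graph by minimizing a discrete energy \cite{Pes,WNW}. Fuselier, Ward, and Zhao \cite{FWZ} recently used them to extend graph data into a surrounding metric space: a single point is added to the graph and receives the value of least energy. For the standard Laplacian, they show that inserting a point on an edge does not increase the energy, and that on a path it magnifies the Lipschitz constant by at most the sharp factor $4/3$. For the random walk Laplacian the sharp factor is $3$, and this spline also has a uniformly bounded Lebesgue constant.

In this paper, we ask what happens when the new point is kept and the construction is repeated, as in an adaptive or online computation where the points arrive in an order that one does not control. After $n$ steps on a path, the one-step estimate gives only the factor $(4/3)^n$. The energy estimate does not settle the question either, since it bounds the sum of the squares of the jumps in slope, while the slopes are sums of these jumps.

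We show that no condition on the points is needed. On any finite graph, the iterated standard Laplacian splines converge in the Lipschitz norm for every sequence of points on the edges (Theorem~\ref{thm:conv}). If the maximum degree is at most three, the total magnification is bounded by an absolute constant (Theorem~\ref{thm:lip}). Branching does matter: the worst magnification on a star with $\Delta$ edges is exponential in $\Delta$ (Theorem~\ref{thm:star}). We also find a necessary and sufficient condition for $C^1$ limits. Each time an edge at a vertex $u$ is split, record the fraction $\beta$ of the edge that is cut away from $u$. The process removes the corner at $u$, for all data prescribed at any stage, exactly when $\sum\beta^2=\infty$ (Theorem~\ref{thm:smooth}). Finally, the iterated random walk spline converges in $H^1$ but can have a non-Lipschitz limit.

The closest earlier work is on subdivision. For the irregular version of the cubic four-point scheme \cite{Dub,DLG}, Daubechies, Guskov, and Sweldens \cite{DGS} obtain $C^1$ limits on dyadically balanced grids; see also Floater \cite{Flo}. There, all intervals are split at each level, in proportions bounded away from $0$ and $1$. Refinement by energy minimization is due to Kobbelt \cite{Kob}, whose schemes choose a whole level of points at once, and Kersey \cite{Ker} gives sufficient conditions for smoothness of a nonuniform version when the knots become uniform in the limit. The rule studied here is a different one, and for it we dispense with balance and with levels, allow branch points, and obtain an exact smoothness criterion. The nearest precedent that we know for an unconditional result is de Boor's theorem that corner cutting always has a Lipschitz limit \cite{dB1,dB2}. Corner cutting uses convex combinations and does not interpolate, whereas the present rule interpolates and has negative weights. Our proofs use exponentially weighted energies, a device familiar from decay estimates such as that of Combes and Thomas \cite{CT}.

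The paper is organized as follows. Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:constr} defines the iteration. In Section~\ref{sec:prop} we prove the weighted energy estimates and apply them to Lipschitz constants, convergence, and smoothness, before turning to the random walk spline. Section~\ref{sec:disc} discusses what remains open, and the appendix contains two elementary calculations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph Prerequisites}

Let $\G$ be a finite, connected, simple graph with vertex set $X$ and at least one edge. Each edge $(u,v)$ has a length $\rho(u,v)>0$ and, as in \cite{FWZ}, the weight $1/\rho(u,v)$. The standard Laplacian and the weighted degree are
\[
\lap f(u)=\sum_{v\sim u}\frac{f(u)-f(v)}{\rho(u,v)},
\qquad
d_u=\sum_{v\sim u}\frac1{\rho(u,v)}.
\]
The \emph{standard energy} of $f$ is $\norm{\lap f}_2^2=\sum_u\lap f(u)^2$, and its \emph{random walk energy} is $\mathcal E(f)=\sum_u\lap f(u)^2/d_u$. By the \emph{maximum degree} $\Delta$ we mean the largest number of neighbors of a vertex. Since $\G$ is connected, every vector whose entries sum to zero is of the form $\lap f$.

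\subsection{Metric Space Setting}

Let $\Gamma$ be the metric graph obtained by replacing each edge of $\G$ with an interval of the same length. When $\G$ is embedded in a metric space with geodesic edges, $\Gamma$ parametrizes these geodesics. We fix an orientation of each edge, so that slopes have a sign, and write $C(g)$ for the Lipschitz constant of $g:\Gamma\to\mathbb R$.

Functions on vertices are extended linearly along edges. Then $C(f)$ is the largest absolute slope, and $\lap f(u)$ is minus the sum of the outward derivatives of $f$ at $u$. We use this last description to define $\lap g(y)$ for any $y\in\Gamma$ and any $g$ with one-sided derivatives. We call $g$ \emph{smooth} if it is $C^1$ on each closed edge of $\G$ and satisfies the Kirchhoff condition $\lap g(u)=0$ for all $u\in X$.

\section{Construction of the Iterated Interpolant}\label{sec:constr}

A \emph{refinement sequence} is a finite or infinite sequence $x_1,x_2,\dots$ of distinct points of $\Gamma\setminus X$. It need not be dense. Let $\G_n$ be the subdivision of $\G$ with vertex set $X_n=X\cup\{x_1,\dots,x_n\}$. Thus $x_n$ \emph{splits} one edge of $\G_{n-1}$. We call the points $x_n$ \emph{inserted vertices}, and the points of $\bigcup_nX_n$ \emph{nodes}.

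\begin{definition}
Given $f_0=f:X\to\mathbb R$, the \emph{iterated standard spline} $f_n$ is the function on $X_n$ that agrees with $f_{n-1}$ on $X_{n-1}$ and has least standard energy on $\G_n$. The \emph{iterated random walk spline} is defined in the same way with the random walk energy. In both cases we write $j_n=\lap f_n$, computed on $\G_n$.
\end{definition}

Each step is the one-point interpolation of \cite{FWZ}. Until Section~\ref{sec:rw}, $f_n$ denotes the standard spline.

Suppose that $x_n$ splits an edge $(u,v)$ of length $h$, with $\rho(u,x_n)=\alpha h$ and $\rho(x_n,v)=\beta h$, so that $\alpha+\beta=1$. We call $\beta$ the \emph{share} of $u$ and $\alpha$ the share of $v$. The share of an endpoint is the fraction of the edge that is cut away from it. Let $\varphi$ be the function on $\G_n$ with value $\alpha\beta h$ at $x_n$ and value $0$ at all other vertices. Then $\lap\varphi$ equals $-\beta,1,-\alpha$ at $u,x_n,v$ and vanishes elsewhere. For either spline, $f_n=f_{n-1}+t\varphi$ for some $t=t_n$. Writing $a=j_{n-1}(u)$ and $b=j_{n-1}(v)$, we get
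\begin{equation}\label{eq:update}
a':=j_n(u)=a-\beta t,\qquad j_n(x_n)=t,\qquad b':=j_n(v)=b-\alpha t,
\end{equation}
and the other values of $j_{n-1}$ are unchanged. The outward slope at $u$ changes by $\beta t$, and the outward slope at $v$ by $\alpha t$.

\begin{lemma}\label{lem:update}
Put $N=1+\alpha^2+\beta^2\in[3/2,2]$. For the standard spline,
\[
t=\frac{\beta a+\alpha b}{N},\qquad a'^2+t^2+b'^2=a^2+b^2-Nt^2 .
\]
In particular, $\norm{j_n}_2$ is nonincreasing and $\sum_{m>n}t_m^2\le\frac23\norm{j_n}_2^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:update}, the energy changes by $Nt^2-2t(\beta a+\alpha b)$. Minimize over $t$.
\end{proof}

The monotonicity of the energy was proved in \cite[Section 4.1]{FWZ}.

\begin{remark}
The map $j_{n-1}\mapsto j_n$ is an orthogonal projection, as in Kaczmarz's method \cite{Kac}. A single midpoint insertion on a uniform path is the four-point rule of \cite{DLG} with tension $1/12$. Since each insertion uses the earlier ones, the iteration is not the stationary four-point scheme.
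\end{remark}

To follow slopes through the process, we use nested edges. A \emph{chain} from an edge $I$ of $\G_n$ is a sequence $I=I_n\supseteq I_{n+1}\supseteq\cdots$, where $I_m$ is an edge of $\G_m$. Let $s_m$ be the slope of $f_m$ on $I_m$, and set
\[
\tau_n(I)=\sup_{\text{chains from }I}\ \sum_{m>n}|s_m-s_{m-1}|,
\qquad \tau_n=\max_I\tau_n(I).
\]
Then $C(f_m-f_n)\le\tau_n$ for all $m>n$.

The slope along a chain changes only when $x_m$ splits $I_{m-1}$. In that case $I_m$ keeps one endpoint $u$ of $I_{m-1}$, which we call the \emph{pivot}, and \eqref{eq:update} gives
\begin{equation}\label{eq:pivot}
|s_m-s_{m-1}|=|j_m(u)-j_{m-1}(u)|\le|t_m|.
\end{equation}
At the next split of the chain, the pivot is either $u$ or $x_m$. A \emph{run} is a maximal sequence of consecutive splits of the chain with the same pivot.

\section{Properties of the Iterated Interpolants}\label{sec:prop}

We first bound the total variation of $j_n$ at one vertex, and then the total variation of the slope along a chain. The main theorems follow from these two estimates.

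\subsection{Weighted Energy Estimates}

Splitting an edge moves the vertices beyond it one step further away from a fixed observer. The following inequalities, verified in Appendix~\ref{app:ineq}, show that this effect is strong enough to make suitable exponentially weighted energies decrease.

\begin{lemma}\label{lem:ineq}
With the notation of \eqref{eq:update} and Lemma~\ref{lem:update},
\begin{align}
a'^2+\tfrac13t^2+\tfrac19b'^2&\le a^2+\tfrac13b^2,\label{eq:third}\\
a'^2+\tfrac12t^2+\tfrac14b'^2&\le a^2+\tfrac12b^2-\tfrac14t^2-\tfrac1{16}b^2,\label{eq:half}\\
a'^2+\tfrac12t^2&\le a^2+\tfrac12\mu^2-\tfrac14t^2-\tfrac1{16}\mu^2
\qquad\text{if }\mu\ge2\alpha|b|.\label{eq:cap}
\end{align}
\end{lemma}

Inequality \eqref{eq:cap} lets us cut the graph at a vertex and replace everything beyond it by a constant.

\begin{definition}
A \emph{leg} at a vertex $u$ of $\G_n$ is a path $u=v_0,v_1,\dots,v_K=q$ in $\G_n$, with $K\ge1$, lying in a single edge of $\G$, together with a number $\mu\ge0$ called its \emph{cap}. At later times the path is subdivided, while $u$, $q$, and $\mu$ stay fixed. We require that
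\[
2\cdot(\text{share of }q)\cdot|j_{m-1}(q)|\le\mu
\]
whenever a later point $x_m$ splits the last edge of the leg. The \emph{energy} of the leg at time $n$ is
\[
R_n=\sum_{k=1}^{K-1}2^{-k}j_n(v_k)^2+\sum_{k\ge K}2^{-k}\mu^2 .
\]
\end{definition}

The vertices $v_1,\dots,v_{K-1}$ have no neighbors off the leg, so only splits on the leg affect its energy. Put
\[
M=\sup_n\norm{j_n}_\infty\le\norm{\lap f}_2 .
\]
The cap $2M$ is always allowed, and with this cap $R_n\le4M^2$.

\begin{lemma}\label{lem:leg}
Let a split change the energy of a leg at $u$ from $R$ to $R'$. If the split edge is not the first edge of the leg, then $R'\le R$. If it is the first edge, let $\beta$ be the share of $u$, let $a,a'$ be the old and new values of the Laplacian at $u$, and put $Q=(a^2+R)-(a'^2+R')$. Then
\[
Q\ge\frac{t^2}4+\frac R{16},\qquad \beta^2a^2\le100\,Q,\qquad |a'-a|\sqrt{a^2+R}\le22\,Q .
\]
\end{lemma}
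\begin{proof}
Write $a^2+R=\sum_{i\ge0}2^{-i}z_i^2$, where $z_i$ is the Laplacian at $v_i$ for $i<K$ and $z_i=\mu$ for $i\ge K$. Suppose that $(v_k,v_{k+1})$ is split.

If $k+1<K$, the entries $z_k,z_{k+1}$ are replaced by three entries as in \eqref{eq:update}, and the weights of all later entries are halved. By \eqref{eq:half}, the sum decreases by at least
\[
2^{-k}\Big(\frac{t^2}4+\frac{z_{k+1}^2}{16}\Big)+\frac12\sum_{i\ge k+2}2^{-i}z_i^2 .
\]
If $k+1=K$, the entries $z_k,\mu$ are replaced by $z_k-\beta t,\,t$, where $\beta$ is the share of $v_k$, and all later entries are still $\mu$. By \eqref{eq:cap}, the sum decreases by at least $2^{-k}(t^2/4+\mu^2/16)$.

For $k\ge1$, the entry $z_0$ is unchanged, so $R'\le R$. For $k=0$, both cases give $Q\ge t^2/4+R/16$; note that $R=\mu^2$ when $K=1$. Both cases also give $\alpha|b|\le\sqrt{2R}$. Hence
\[
\beta|a|=|Nt-\alpha b|\le2|t|+\sqrt{2R}\le(4+4\sqrt2)\sqrt Q\le10\sqrt Q .
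\]
Finally, $|a'-a|\sqrt{a^2+R}=|t|\cdot\beta\sqrt{a^2+R}\le2\sqrt Q\cdot\sqrt{116\,Q}\le22\,Q$.
\end{proof}

A leg may hold a large amount of energy and remain untouched for a long time, while the other legs are active. To account for this, the next proof ranks the legs by energy.

\begin{proposition}\label{prop:vertex}
Let $u$ be a vertex of $\G_n$ with $\nu$ neighbors. Choose one leg through each edge at $u$, and let $W$ be the sum of $j_n(u)^2$ and the energies of these legs at time $n$. Then
\[
\sum_{m>n}|j_m(u)-j_{m-1}(u)|\le2\cdot200^\nu\sqrt W .
\]
Moreover, the quantities $t^2$, $R$, and $\beta^2a^2$ of Lemma~\ref{lem:leg} are summable over all later splits of edges at $u$.
\end{proposition}
\begin{proof}
The legs have no edges in common. By Lemma~\ref{lem:leg}, $W$ is nonincreasing in time and drops by $Q$ at each split of an edge at $u$. This proves the last assertion.

At a given time, let $a$ be the Laplacian at $u$ and let $R^1\le\dots\le R^\nu$ be the leg energies. Define
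\[
\Phi_k=\min_{|S|=k}\Big(a^2+\sum_{i\in S}R^i\Big)^{1/2}=(a^2+R^1+\dots+R^k)^{1/2},
\qquad
\Phi=\sum_{k=1}^\nu200^k\,\Phi_k .
\]
Initially $\Phi\le2\cdot200^\nu\sqrt W$. It therefore suffices to show that each step decreases $\Phi$ by at least $\delta=|a'-a|$, where primes denote values after the step.

If $\delta=0$, no leg energy increases and the claim holds. Otherwise, the first edge of some leg is split, say the leg of rank $r$. Put $\omega=(a^2+R^r)^{1/2}>0$ and $z=\delta\omega/\Phi_r$. We bound $\Phi_k'$ by using the set $S$ that was optimal before the step.

For $k\ge r$ we have $\Phi_k'^2\le\Phi_k^2-Q$. Thus $\Phi_k'\le\Phi_k$, and
\[
\Phi_r-\Phi_r'\ge\frac Q{2\Phi_r}\ge\frac z{44}.
\]
For $k<r$ we have $\Phi_k'^2\le\Phi_k^2+a'^2-a^2$, and $a'^2-a^2\le2\delta\omega$ because $|a|,|a'|\le\omega$. Hence $\Phi_k'-\Phi_k$ is at most $\delta$, and is at most $\delta\omega/\Phi_k$ if $\Phi_k>0$. Since $\Phi_r^2\le\Phi_k^2+(r-k)\omega^2$, we obtain
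\[
\Phi_k'-\Phi_k\le\frac{\delta\omega}{\max(\omega,\Phi_k)}\le\sqrt{r-k+1}\;z\le2^{r-k}z .
\]
Also $\Phi_r^2\le r\omega^2$, so $\delta\le\sqrt r\,z$. Combining these estimates gives
\[
\Phi-\Phi'\ge200^r\Big(\frac1{44}-\frac1{99}\Big)z\ge\frac{200^r}{100}\,z\ge\delta .\qedhere
\]
\end{proof}

This controls a single run. We now sum over the runs of a chain.

\begin{proposition}\label{prop:edge}
Let $I=(u,v)$ be an edge of $\G_n$ whose endpoints are both inserted vertices. Choose legs at $u$ and $v$ that point away from $I$, with energies $R^u$ and $R^v$, and put
\[
V_n=j_n(u)^2+R^u+j_n(v)^2+R^v .
\]
Then $\tau_n(I)\le C_0\sqrt{V_n}$, where $C_0$ is an absolute constant. Moreover, if a chain from $I$ has infinitely many runs, then $\tau_m(I_m)\to0$.
\end{proposition}
\begin{proof}
Fix a chain from $I$. Define $V_m$ for $I_m$ in the same way, using legs with the same terminal vertices and caps. Write $V_m=A_m+B_m$, where $A_m$ and $B_m$ collect the two terms on the side of $u$ and on the side of $v$, respectively. By Lemma~\ref{lem:leg}, a step that does not split the chain increases neither $A$ nor $B$.

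Suppose that $x_m$ splits $I_{m-1}$, and by symmetry let the pivot be on the $A$ side. Use the notation \eqref{eq:update}, and let $R$ be the old leg energy on the $B$ side. Then
\[
B_{m-1}=b^2+R,\qquad B_m=t^2+\tfrac12(b'^2+R).
\]
Lemma~\ref{lem:update} gives $V_{m-1}-V_m=Nt^2+\frac12(b'^2+R)$. Since $b^2\le(|t|+|b'|)^2\le3t^2+\frac32b'^2$, it follows that
\begin{equation}\label{eq:drop}
V_{m-1}-V_m\ge B_m\ge\tfrac13B_{m-1}.
\end{equation}
In particular, $V_m$ is nonincreasing.

Now suppose that this split ends a run, and that the next run begins at time $l$. The new pivot is on the $B$ side. Applying \eqref{eq:drop} at time $m$, and its mirror image at time $l$, we get
\[
V_l\le A_{l-1}+B_{l-1}\le3(V_{l-1}-V_l)+(V_{m-1}-V_m)\le3(V_{m-1}-V_l).
\]
Thus $V_l\le\frac34V_{m-1}$. If $U_k$ is the value of $V$ just before the $k$th run, then $U_{k+2}\le\frac34U_k$, and so $\sum_k\sqrt{U_k}\le15\sqrt{V_n}$.

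Just before the $k$th run, give its pivot two legs, ending at the same two terminal vertices with the same caps. The resulting $W$ is $A+\frac12B$ or $\frac12A+B$, so $W\le U_k$. By \eqref{eq:pivot} and Proposition~\ref{prop:vertex}, this run contributes at most $2\cdot200^2\sqrt{U_k}$ to $\sum_m|s_m-s_{m-1}|$. This proves the first claim with $C_0=30\cdot200^2$. If there are infinitely many runs, then $V_m\to0$, and the first claim applied to $I_m$ gives the second.
\end{proof}

\subsection{Lipschitz Constants}

The bound $M\le\norm{\lap f}_2$ involves the whole graph. For small degrees there is a bound in terms of $\norm{\lap f}_\infty$.

\begin{lemma}\label{lem:sup}
If $\Delta\le3$, then $M\le\sqrt6\,\norm{\lap f}_\infty$.
\end{lemma}
\begin{proof}
Lift the graphs $\G_n$ and the functions $j_n$ to the universal cover of $\Gamma$, which is a tree. Fix a chain from an edge of $\G$, and lift it to nested edges $\tilde I_n$. For a vertex $y$ of the lifted graph at time $n$, let $k_n(y)$ be the number of edges from $y$ to the nearer endpoint of $\tilde I_n$. Set
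\[
E_n=\sum_y3^{-k_n(y)}j_n(y)^2 .
\]
At most $2\cdot2^k$ vertices have $k_0(y)=k$, so $E_0\le6\norm{\lap f}_\infty^2$.

At step $n$, all lifts of one edge are split. These lifts have no vertices in common, and $k_n\ge k_{n-1}$ at every old vertex. If $\tilde I_{n-1}$ is among them, its two endpoints had weight $1$, and its contribution does not increase by Lemma~\ref{lem:update}. Any other lift has endpoints at distances $k,k+1$, and becomes three vertices at distances $k',k'+1,k'+2$ with $k'\ge k$. Its contribution does not increase by \eqref{eq:third}. The remaining vertices keep their values. Hence $E_n\le E_0$. Every vertex of $\G_n$ is an endpoint of $I_n$ for some chain, and the result follows.
\end{proof}

\begin{theorem}\label{thm:lip}
There are absolute constants $\Lambda$ and $\Lambda_0$ with the following property. For every graph $\G$, all data $f$, every refinement sequence, and all $n$,
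\[
C(f_n-f)\le\tau_0\le\Lambda^\Delta\norm{\lap f}_2 .
\]
If $\Delta\le3$, and in particular on paths and cycles, then
\[
C(f_n)\le\Lambda_0\,C(f).
\]
\end{theorem}
\begin{proof}
We use legs that end at vertices of $X$ and have cap $2M$. Consider a chain from an edge of $\G$. Its first run has a pivot in $X$, and by Proposition~\ref{prop:vertex} it contributes at most $2\cdot200^\Delta\sqrt{1+4\Delta}\,M$ to the variation of the slope. The next split of the chain contributes at most $M$, by \eqref{eq:pivot}. After that split, both endpoints are inserted vertices, and Proposition~\ref{prop:edge} applies with $V\le10M^2$. Therefore
\[
\tau_0\le\big(2\cdot200^\Delta\sqrt{1+4\Delta}+1+\sqrt{10}\,C_0\big)M\le\Lambda^\Delta M
\]
for an absolute constant $\Lambda\ge1$. The first claim follows from $M\le\norm{\lap f}_2$. The second follows from Lemma~\ref{lem:sup} and $\norm{\lap f}_\infty\le3C(f)$.
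\end{proof}

\begin{example}\label{ex:tree}
The second bound fails for $\Delta=11$. Take a rooted tree of height $H$ with unit edges, in which every vertex other than a leaf has ten children. Let $f$ be $1$ at the leaves and $0$ elsewhere, so that $C(f)=1$. Then $\lap f=-10$ at height one and $\lap f=0$ above it.

Working upward from height two, split the edges from each vertex to its children, giving the parent the share $1/3$. By Lemma~\ref{lem:update}, each split changes the Laplacian at the parent from $a$ to $\frac{13}{14}a-\frac17b$, where $b$ is the value at the child. Ten such splits take $0$ to $-\gamma b$, where
\[
\gamma=2\big(1-(13/14)^{10}\big)>1.04 .
\]
At the end, $|j_n|=10\gamma^{H-1}$ at the root. Hence $C(f_n)\ge\gamma^{H-1}$, which is unbounded in $H$.
\end{example}

The factor $\Lambda^\Delta$ comes from the ranking of the legs in Proposition~\ref{prop:vertex}. The next result shows that it is needed, apart from the value of $\Lambda$. On a star, $\norm{\lap f}_2\le(\Delta+1)C(f)$, so the two theorems together show that the worst magnification on stars is $e^{\Theta(\Delta)}$ as $\Delta\to\infty$.

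\begin{theorem}\label{thm:star}
Let $k\ge1$, and let $\G$ be a star with $\Delta\ge800k+2$ edges of unit length. There are data with $C(f)=1$ and $\norm{\lap f}_2=\sqrt2$, and a finite refinement sequence, for which $C(f_n)\ge2^k$.
\end{theorem}
\begin{proof}
We only split edges at the center $o$. Let $a$ be the Laplacian at $o$, let $b_i$ be the Laplacian at the current neighbor of $o$ on branch $i$, and let $s$ be the outward slope at $o$ on branch $1$. A split on branch $i$ in which $o$ has share $\beta$ acts linearly on these variables:
\[
t=\frac{\beta a+\alpha b_i}N,\qquad a\mapsto a-\beta t,\qquad b_i\mapsto t,\qquad s\mapsto s+\beta t\ \text{ if }i=1 .
\]
We may choose $i$ and $\beta\in(0,1)$ freely at each step. Call a linear map \emph{attainable} if it is a limit of finite products of these maps. Products and limits of attainable maps are attainable.

The map with $\beta=1$ is attainable, and it has $t=a/2$. Its powers converge to a map that we call \emph{draining} branch $i$. This map sets $a$ and $b_i$ to zero, and it adds the old value of $a$ to $s$ if $i=1$.

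We construct attainable maps $P_k$ that use branches $1$ and $2$ and a further $800k$ \emph{storage} branches. If $b_i=0$ on the storage branches, then $P_k$ will add $g_ka$ to $s$, and will end with $a=0$ and with $b_i=0$ on the storage branches again. Let $P_0$ drain branch $1$, so that $g_0=1$. Given $P_{k-1}$, take $800$ new storage branches and proceed as follows.
\begin{enumerate}
\item Split each new branch once with $\beta=1/24$. The $i$th of them receives $b_i=(\beta/N)(1-\beta^2/N)^{i-1}a$, where $a$ is the initial value. These numbers sum to $\lambda a$, where
\[
\lambda=24\big(1-(1-\beta^2/N)^{800}\big)\ge24\big(1-e^{-800/1152}\big)>12 .
\]
\item Drain branch $2$, so that $a=0$.
\item For each new branch $i$ in turn, split it with $\beta=1/2$, which makes $a=-b_i/6$. Then apply $P_{k-1}$, and drain branch $i$.
\end{enumerate}
This defines $P_k$, with $g_k=-\lambda g_{k-1}/6$. Hence $|g_k|>2^k$ for $k\ge1$.

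Let $f$ be $-1$ at the leaf of branch $2$ and $0$ at all other vertices. Then $a=1$, $s=0$, and $b_i=0$ on the storage branches. A finite product sufficiently close to $P_k$ gives $|s|>2^k$.
\end{proof}

\subsection{Convergence and Smoothness}

From now on, the refinement sequence is infinite. Theorem~\ref{thm:lip} shows that the slopes converge along every chain. We next show that they converge uniformly.

\begin{theorem}\label{thm:conv}
For every graph $\G$, all data $f$, and every refinement sequence, $\tau_n\to0$. Consequently, $f_n$ converges uniformly to a function $F$ on $\Gamma$ that interpolates $f$, and $C(F-f_n)\to0$.
\end{theorem}
\begin{proof}
Along any chain, $\tau_n(I_n)$ is nonincreasing. If $\tau_n\not\to0$, K\"onig's lemma therefore gives a chain and an $\varepsilon>0$ with $\tau_n(I_n)\ge\varepsilon$ for all $n$. This chain must be split infinitely often. By Proposition~\ref{prop:edge}, it has only finitely many runs. Thus its last run is infinite. Let $u$ be the pivot of that run, and let $S$ be the set of times of its splits, omitting the first.

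For $m\in S$, write $I_{m-1}=(u,v)$, and let $J_m=(x_m,v)$ be the discarded piece. Both of its endpoints are inserted vertices. For large $n$, any other chain from $I_n$ agrees with the given one until it enters some $J_m$. Hence, by \eqref{eq:pivot},
\begin{equation}\label{eq:tail}
\tau_n(I_n)\le\sum_{m>n}|j_m(u)-j_{m-1}(u)|+\sup_{m\in S,\ m>n}\big(|t_m|+\tau_m(J_m)\big).
\end{equation}
Give $u$ legs that end at vertices of $X$ and have cap $2M$. Let $R_m$ be the energy of the leg containing the chain, and let $\beta_m$ be the share of $u$ at time $m\in S$. By Proposition~\ref{prop:vertex}, the sum in \eqref{eq:tail} tends to zero, and so do $t_m$, $R_{m-1}$, and $\beta_mj_{m-1}(u)$ along $S$.

It remains to bound $\tau_m(J_m)$. The value $j_m(u)$ need not be small, but it affects $J_m$ only after multiplication by a share. Accordingly, give $x_m$ the one-edge leg that ends at $u$, with cap
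\[
\eta_m=2\sup_{l\in S,\ l>m}\beta_l\,|j_{l-1}(u)| .
\]
This cap is allowed, since the later splits of the last edge of this leg occur exactly at the times $l\in S$ with $l>m$. Give $v$ the remaining part of the leg of $u$, with energy $R^v$. Then $R_{m-1}=\frac12(b^2+R^v)$, where $b=j_{m-1}(v)$. The quantity $V$ of Proposition~\ref{prop:edge} for the edge $J_m$ is
\[
t_m^2+\eta_m^2+b'^2+R^v\le3t_m^2+\eta_m^2+4R_{m-1},
\]
which tends to zero along $S$. So $\tau_m(J_m)\to0$, and \eqref{eq:tail} gives a contradiction.

The remaining claims follow because $C(f_m-f_n)\le\tau_n$ for $m>n$, and all the $f_n$ agree on $X$.
\end{proof}

For a node $u$, define
\[
\sigma(u)=\sum_m\beta_m^2 ,
\]
where the sum is over the times $m$ at which an edge ending at $u$ is split, and $\beta_m$ is the share of $u$. This number depends on the refinement sequence but not on the data.

\begin{theorem}\label{thm:smooth}
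The limit $F$ has one-sided derivatives everywhere. It satisfies $\lap F(y)=0$ if $y$ is not a node, and $\sum_u\lap F(u)^2\le\norm{\lap f}_2^2$. For each node $u$, the following hold.
\begin{enumerate}
\item[(a)] If $\sigma(u)=\infty$, then $\lap F(u)=0$ for all data.
\item[(b)] If $\sigma(u)<\infty$, then for every sufficiently large $n$ there are data on $X_n$ for which insertion of $x_{n+1},x_{n+2},\dots$ gives a limit with $\lap F(u)\ne0$.
\end{enumerate}
Thus the limit is smooth for all data, prescribed at any stage, if and only if $\sigma(u)=\infty$ at every node.
\end{theorem}
\begin{proof}
Since $C(F-f_n)\to0$, the one-sided derivatives of $F$ exist and are uniform limits of those of $f_n$. Hence $\lap F(u)=\lim_nj_n(u)$ at a node, and $\lap F=0$ elsewhere. The bound on $\sum_u\lap F(u)^2$ follows from Lemma~\ref{lem:update} and Fatou's lemma. On an edge of $\G$, the right derivative of $f_n$ is right continuous, and its left limits are the left derivatives. These properties pass to uniform limits, so $F$ is smooth exactly when $\lap F$ vanishes at every node.

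By Proposition~\ref{prop:vertex}, $\sum_m\beta_m^2\,j_{m-1}(u)^2<\infty$. If $\sigma(u)=\infty$, the convergent sequence $j_m(u)$ must therefore tend to zero. This proves (a).

For (b), note that \eqref{eq:update}, the Cauchy--Schwarz inequality, and Lemma~\ref{lem:update} give
\begin{equation}\label{eq:corner}
|\lap F(u)-j_n(u)|\le\Big(\frac23\sum_{m>n}\beta_m^2\Big)^{1/2}\norm{j_n}_2 .
\end{equation}
Let $n$ be so large that $u\in X_n$ and $\sum_{m>n}\beta_m^2<3/4$. Choose data on $X_n$ whose Laplacian is $1$ at $u$, is $-1$ at one other vertex, and is $0$ elsewhere. Then the right side of \eqref{eq:corner} is less than $1$, so $\lap F(u)\neq0$.
\end{proof}

\begin{corollary}
The limit is smooth for all data if the refinement sequence is dense and all shares are bounded below by a positive constant, whatever the order of insertion. The same holds with probability one if the $x_n$ are independent and uniformly distributed on $\Gamma$.
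\end{corollary}
\begin{proof}
For a dense sequence, the edges at each node are split infinitely often, which gives the first claim. A uniform random sequence is almost surely dense. Given the past, and given that the next point splits an edge at $u$, the share of $u$ is uniform on $(0,1)$. So almost surely each of the countably many nodes has infinitely many shares larger than $1/2$.
\end{proof}

\begin{example}
Density alone does not give smoothness, even for data prescribed at the start. Let $X=\{-1,0,1\}$ and $f(y)=|y|$, so that $\lap f(0)=-2$ and $\norm{\lap f}_2^2=6$. Take a dense refinement sequence in which the edges at $0$ are split exactly by the points $\pm2/k$, for $k=3,4,\dots$. The corresponding shares of $0$ are $1/k$, so $\sigma(0)=2\sum_{k\ge3}k^{-2}<0.8$. By \eqref{eq:corner}, $|\lap F(0)+2|\le2\sqrt{\sigma(0)}<2$, and $F$ has a corner at $0$.
\end{example}

\subsection{The Random Walk Spline}\label{sec:rw}

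In this subsection, $f_n$ is the iterated random walk spline. Its energy controls the $L_2$ norm of the derivative.

\begin{theorem}
For every graph $\G$, all data $f$, and every refinement sequence, the iterated random walk splines converge in $H^1(\Gamma)$, and hence uniformly. For all $n$,
\[
\int_\Gamma|f_n'|^2\le3\int_\Gamma|f'|^2 .
\]
\end{theorem}
\begin{proof}
Write $\mathcal E_n$ for the random walk energy on $\G_n$, and recall that $f_n=f_{n-1}+t\varphi$. Splitting an edge increases the weighted degrees of its endpoints, so $\mathcal E_n(f_{n-1})\le\mathcal E_{n-1}(f_{n-1})$. Since $t$ minimizes a quadratic,
\[
\mathcal E_n(f_{n-1})=\mathcal E_n(f_n)+t^2\mathcal E_n(\varphi).
\]
Keeping only the term at $x_n$ gives $\mathcal E_n(\varphi)\ge1/d_{x_n}=\alpha\beta h=\int_\Gamma|\varphi'|^2$. Therefore
\[
\sum_n\int_\Gamma|f_n'-f_{n-1}'|^2\le\mathcal E_0(f)\le2\int_\Gamma|f'|^2 ,
\]
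where the last step is the Cauchy--Schwarz inequality at each vertex. The function $\varphi'$ has mean zero on the split edge, and all earlier derivatives are constant there. Thus $f'$ and the increments $f_n'-f_{n-1}'$ are mutually orthogonal in $L_2(\Gamma)$, and both claims follow.
\end{proof}

\begin{example}
The limit need not be Lipschitz. Take the path with vertices $0,1,2,3$ and data $0,0,0,-1$. For an edge $I=(u,v)$ with $u<v$, let $h$ be its length, $r$ the length of the next edge to the right, and $s$ the current slope on $I$. Put
\[
c(I)=\frac r{r+h}\,j(v),
\]
where $j$ is the current Laplacian. The edge $I^{(0)}=(1,2)$ has $c=1/2$ and $s=0$.

Given $I$, insert $x=u+\epsilon^2$ and then $x'=x+\epsilon$. We use formula \eqref{eq:rw} of Appendix~\ref{app:rw} and let $\epsilon\to0$. In the first step, $t$ stays bounded and $\alpha\to0$. So $j(x)$ stays bounded, while $j(v)$ and the slope on $(x,v)$ change by $o(1)$. In the second step, $\alpha\to0$, $p\to0$, and $q\to r/(r+h)$, so $t\to c(I)$. The new edge $I'=(x,x')$ is much shorter than its right neighbor. Hence $c(I')\to c(I)$, and the slope on $I'$ tends to $s+c(I)$.

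Choosing $\epsilon$ small enough in each round, we get nested edges $I^{(k)}$, shrinking to a point, with $c(I^{(k)})>1/4$ and with slopes at least $k/4$. These slopes are difference quotients of the limit, which is therefore not Lipschitz. Once $I^{(k+1)}$ has been made, splits outside $I^{(k)}$ affect none of the quantities used later. So the refinement sequence can also be made dense.
\end{example}

\section{Discussion}\label{sec:disc}

For a single insertion, the two splines have path Lipschitz factors $4/3$ and $3$, and the bounded Lebesgue constant favors the random walk spline \cite{FWZ}. Under iteration, the difference in Lipschitz behavior becomes qualitative. On a path, the standard spline has a bounded total magnification and the random walk spline does not. The reason is visible in the formulas. In Lemma~\ref{lem:update}, a vertex influences the new point only in proportion to its share, whereas in \eqref{eq:rw} a vertex with a tiny share can act at full strength and remain almost unchanged.

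We have not tried to optimize the constants, and the sharp value of $\Lambda_0$ on paths is unknown. Theorem~\ref{thm:lip} and Example~\ref{ex:tree} leave open whether the magnification is bounded over all graphs of maximum degree $\Delta$ when $4\le\Delta\le10$. All of our results concern points inserted one at a time on edges. They do not cover points off the geodesics, or simultaneous schemes such as the cubic four-point scheme.

\appendix
\section{Formulas for a Single Insertion}

\subsection{Laplacian -- Proof of Lemma~\ref{lem:ineq}}\label{app:ineq}

Since $\beta a=Nt-\alpha b$ and $2N-\beta^2\ge2+2\alpha^2$,
\[
a^2-a'^2=2\beta at-\beta^2t^2\ge(2+2\alpha^2)t^2-2\alpha bt .
\]
Using this and $b'=b-\alpha t$, the right side minus the left side of \eqref{eq:third} is at least
\[
\Big(\frac53+\frac{17}9\alpha^2\Big)t^2-\frac{16}9\alpha bt+\frac29b^2\ge\frac29(4\alpha t-b)^2\ge0 .
\]
For \eqref{eq:half}, the difference is at least
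\[
\Big(\frac54+\frac74\alpha^2\Big)t^2-\frac32\alpha bt+\frac3{16}b^2\ge\frac3{16}(4\alpha t-b)^2\ge0 .
\]
For \eqref{eq:cap}, we have $2\alpha bt\le\mu|t|\le t^2+\mu^2/4$, so the difference is at least $t^2/4+3\mu^2/16\ge0$. \qed

\subsection{Random Walk -- Path Subgraph}\label{app:rw}

Suppose that $u$ and $v$ each have exactly one other edge, of lengths $\ell$ and $r$, respectively. Put
\[
p=\frac\ell{\ell+\alpha h},\qquad q=\frac r{r+\beta h}.
\]
After the split, the reciprocal weighted degrees of $u,x_n,v$ are $\alpha hp$, $\alpha\beta h$, and $\beta hq$. By \eqref{eq:update}, the random walk spline minimizes
\[
\alpha p(a-\beta t)^2+\alpha\beta t^2+\beta q(b-\alpha t)^2 ,
\]
which gives
\begin{equation}\label{eq:rw}
t=\frac{pa+qb}{1+\beta p+\alpha q}.
\end{equation}
This is the path formula from the appendix of \cite{FWZ}, written in terms of the Laplacian values $a$ and $b$.

\end{document}
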